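# Minimax Rates for Zero Altered Regression in Short Panels with a Subject-Specific Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-altered models (ZAMs) allow the mean and dispersion coefficients of a count regression to be estimated at the root-$n$ rate from two factorial moments. We determine how much of this accuracy survives in longitudinal data. Each of $n$ subjects contributes a fixed number $T\ge2$ of conditionally independent counts, and both links are logarithmic. The log mean contains a subject-specific intercept and a subject-specific slope on one continuous covariate. These effects are bounded but may depend on the covariates in any way. Let $N=3,7,19,51,\ldots$ be the coefficient of $x^T$ in $(1+x+x^2)^T$. Under bounded fourth moments, a bounded nondegenerate random design, and an interior condition on the model, the minimax rates for the mean and dispersion coefficients are, respectively,
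$$
n^{-(N-2)/(2N+T-5)}\qquad\text{and}\qquad n^{-(N-1)/(2N+T-3)}.
$$
Thus the root-$n$ rate is unattainable for every fixed $T$, and dispersion is easier to estimate than the mean. A generalized method of moments (GMM) estimator attains both rates. For $T\ge3$, its rate for the mean coefficients is strictly faster than any rate attainable without the dispersion model.

**Keywords:** Count data; Divided differences; Generalized method of moments; Incidental parameters; Minimax lower bound

## 1 Introduction

Repeated counts on the same subjects are common in epidemiology, insurance and economics. Subjects differ in unrecorded ways, and giving each its own coefficients creates the incidental parameter problem (Neyman and Scott, 1948). When only the intercept of a log-linear mean varies, the problem has an exact solution. The conditional Poisson likelihood removes the intercept (Hausman et al., 1984), and the resulting estimator remains root-$n$ consistent without the Poisson assumption (Wooldridge, 1999).

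However, subjects may also differ in their response to a covariate, such as a dose or a price. The conditional Poisson estimator can then fail. Martin (2018) addresses this by modeling how the slopes are related to the covariates. Functional differencing leaves that relation unrestricted (Bonhomme, 2012), and Dano et al. (2026) obtain exact moment conditions for a dispersed count model. Both of the latter approaches start from a specified likelihood.

The ZAMs of Ghosh and Kim (2007) avoid such a specification. Ghosh, Boakye and Sellers (2026) link their mean and dispersion to covariates, and prove root-$n$ asymptotic normality of a GMM estimator for independent observations in fixed dimension. They list longitudinal data and higher dimensional regression as directions for extension. We find the exact limit of this extension when each subject has its own intercept and one slope of its own, under the assumptions of Section 2.3.

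The answer comes from a particular feature of their parameterization. With log links, both factorial moments are log-linear, so every product of them is exponential in the subject effects. At most $N$ of these products share the same dependence on the intercept, where $N$ is the central trinomial coefficient. A divided difference of these $N$ products removes the slope to order $N-1$ for subjects whose covariate changes little. By symmetry it also removes the leading term in the mean coefficients, so those must be estimated one order lower. The resulting rates are those for a function of $T-1$ variables with $N-1$ and $N-2$ derivatives (Stone, 1980), although no smoothness is assumed. Our main result is that no estimator improves on either rate.

Several ingredients have precedents. Honoré and Kyriazidou (2000) and Graham and Powell (2012) use subjects with nearly constant covariates. In linear models, Sasaki and Ura (2021) and Chen et al. (2026) reduce the resulting bias by local polynomial smoothing across subjects, whereas our cancellation takes place within each subject. Dhaene and Weidner (2023) develop approximately valid moment conditions for likelihood models. Changing the law of the effects to conceal a change in the parameter is a standard device, used for example by Chamberlain (2010). To our knowledge, the minimax rates for the present problem were not previously known.

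Section 2 describes the model. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Section 5 illustrates the results, and Section 6 concludes. All proofs are in Appendices A–C.

## 2 Regression Framework for Longitudinal Zero-Altered Models

### 2.1 Zero-altered model framework

Let $f_0$ be a probability mass function (pmf) on $\{0,1,2,\ldots\}$ whose mean equals its variance, with $\pi_0=f_0(0)\in(0,1)$. A pmf $f$ is *zero-altered* if, for some such $f_0$ and some $\delta\in(-1,1)$,
$$
f(y)=\omega f_0(y)\quad(y\ge1),\qquad \omega=1-\delta_+^2+\delta_-^2\frac{\pi_0}{1-\pi_0}.
$$
If $Y\sim f$ has mean $\mu$, then $\mathbb E\{Y(Y-1)\}=(1+\phi)\mu^2$, where $1+\phi=1/\omega$.

**Lemma 1 (Zero alteration).** *Let $f$ have mean $\mu$ and second factorial moment $m\in(0,\infty)$. If $f(0)>0$ and*
$$
\pi_0(f):=1-\{1-f(0)\}\,m/\mu^2>0,
$$
*then $f$ is zero-altered.*

### 2.2 Regression framework

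Fix $T\ge2$ and put $d=T-1$. For each subject we observe $(Y_t,W_t,Z_t)$ for $t=1,\ldots,T$, where $W_t\in\mathbb R$ and $Z_t\in\mathbb R^q$. Write $Y,W,Z$ for the stacked vectors and $X_t=(1,Z_t^\top)^\top$. The subject also has unobserved effects $(a,b)$. Given $\mathcal F=(W,Z,a,b)$, the mean and dispersion of $Y_t$ satisfy
$$
\mu_t=\exp(a+bW_t+Z_t^\top\beta),\qquad 1+\phi_t=\exp(X_t^\top\gamma).\tag{1}
$$
The parameter is $\theta=(\beta^\top,\gamma^\top)^\top$, with true value $\theta_0$. Conditionally on the effects, (1) is the regression of Ghosh et al. (2026) with subject indicators, and their interactions with $W$, added to the mean design.

### 2.3 Regularity assumptions

Fix positive constants $H,L,\kappa$ and a compact convex set $\Theta$.

**Assumption 1 (Sampling).** The $n$ subjects are i.i.d. Given $\mathcal F$, the counts $Y_1,\ldots,Y_T$ are independent and zero-altered, and (1) holds at some $\theta_0\in\Theta$.

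**Assumption 2 (Moments and effects).** Almost surely, $|a|,|b|\le H$ and $\mathbb E(Y_t^4\mid\mathcal F)\le L$.

**Assumption 3 (Design).** The vector $W$ takes values in $[-1,1]^T$, where its density lies between $\kappa$ and $1/\kappa$. Almost surely, $\|Z_t\|\le1/\kappa$ and $\mathrm{Var}(Z\mid W)\succeq\kappa I$.

Fix a design law satisfying Assumption 3. Let $\mathcal P$ be the class of all laws with this design that satisfy Assumptions 1 and 2. The baselines, and the law of $(a,b)$ given $(W,Z)$, are otherwise arbitrary.

The next assumption is used only for the lower bounds.

**Assumption 4 (Interior reference model).** There are $\theta^*\in\mathrm{int}(\Theta)$ and a measurable family of pmfs $f_z^*$, $\|z\|\le1/\kappa$, with mean $\exp(z^\top\beta^*)$ and $1+\phi=\exp\{(1,z^\top)\gamma^*\}$. The numbers $f_z^*(0)$, $f_z^*(1)$, $f_z^*(2)$ and $\pi_0(f_z^*)$ are bounded away from zero. The fourth moments are bounded by a constant smaller than $L$.

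**Remark.** If $0\in\mathrm{int}(\Theta)$ and $L>15$, Assumption 4 holds with $\theta^*=0$ and $f_z^*=\mathrm{Poisson}(1)$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on $P\in\mathcal P$. All $O_p$ and $o_p$ statements hold uniformly over $\mathcal P$. We write
$$
\rho_n(s)=n^{-s/(2s+d)}.
$$

## 3 Estimation via the Generalized Method of Moments

### 3.1 Moment conditions

Let
$$
J=\Big\{j\in\{-1,0,1\}^T:\ \sum_tj_t=0\Big\},\qquad N=|J|.
$$
Write $(y)_0=1$, $(y)_1=y$ and $(y)_2=y(y-1)$. For $j\in J$, define
$$
M_j=\prod_t(Y_t)_{1+j_t},\qquad x_j=j^\top W,\qquad v_{1j}=\sum_tj_tZ_t,\qquad v_{2j}=\sum_{t:\,j_t=1}X_t,
$$
and let $v_j$ stack $v_{1j}$ and $v_{2j}$. Conditional independence and (1) give
$$
\mathbb E(M_j\mid\mathcal F)=\Lambda\exp(bx_j+v_j^\top\theta_0),\qquad \Lambda=\prod_t\mu_t\in[c,C].\tag{2}
$$

The nodes $x_j$ are almost surely distinct. Put $D=\max_t|W_t-W_1|$ and
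$$
\Pi_j=\prod_{l\in J\setminus\{j\}}(x_j-x_l),\qquad
\lambda_{2j}=\frac{1/\Pi_j}{\sum_l1/|\Pi_l|},\qquad
\lambda_{1j}=\frac{x_j}{D}\lambda_{2j}.
$$
These weights are bounded, since $|x_j|\le TD$. For $k=1,2$, define the residuals, instruments and moment functions
$$
r_k(\theta)=\sum_j\lambda_{kj}M_je^{-v_j^\top\theta},\qquad
g_k=\sum_j\lambda_{kj}v_{kj},\qquad
\psi_k(\theta)=g_k\,r_k(\theta).
$$
Let $\psi$ stack $\psi_1$ and $\psi_2$.

**Lemma 2 (Moment bias).** *Under Assumptions 1–3,*
$$
|\mathbb E\{r_1(\theta_0)\mid\mathcal F\}|\le CD^{N-2},\qquad
|\mathbb E\{r_2(\theta_0)\mid\mathcal F\}|\le CD^{N-1}.
$$

### 3.2 Two step GMM estimation

For a bandwidth $h$ and a subject-level variable $U$, write
$$
\widehat{\mathbb E}_hU=\frac1{nh^d}\sum_{i=1}^nU_i\,1\{D_i\le h\},\qquad
\mathbb E_hU=h^{-d}\,\mathbb E[U\,1\{D\le h\}].
$$
Take $h_1=n^{-1/(2N-4+d)}$ and $h_2=n^{-1/(2N-2+d)}$.

**Starting values.** Let $\tilde\theta=(\tilde\beta,\tilde\gamma)$ maximize over $\Theta$ the concave function
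$$
\ell_n(\theta)=\widehat{\mathbb E}_{h_1}\sum_jM_j\log p_j(\theta),\qquad
p_j(\theta)=\frac{e^{v_j^\top\theta}}{\sum_le^{v_l^\top\theta}}.
$$

**Step 1: Mean coefficients.** Minimize $\|\widehat{\mathbb E}_{h_1}\psi(\theta)\|$ over $\|\theta-\tilde\theta\|\le h_1^{1/2}$. Let $\hat\beta$ be the first block of a minimizer.

**Step 2: Dispersion coefficients.** Let $\hat\gamma$ minimize $\|\widehat{\mathbb E}_{h_2}\psi_2(\hat\beta,\gamma)\|$ over $\|\gamma-\tilde\gamma\|\le h_1^{1/2}$.

### 3.3 Asymptotic properties

**Lemma 3 (Jacobian).** *Under Assumptions 1–3, the matrix*
$$
G_h=\mathbb E_h\left[\Lambda\begin{pmatrix}g_1\sum_j\lambda_{1j}v_j^\top\\ g_2\sum_j\lambda_{2j}v_j^\top\end{pmatrix}\right]
$$
*is block upper triangular, with diagonal blocks $G_{h,kk}=\mathbb E_h(\Lambda g_kg_k^\top)\succeq cI$ for $0<h\le1/2$. In particular, $\|G_h^{-1}\|\le C$.*

**Lemma 4 (Linearization).** *Under Assumptions 1–3, for $h\in\{h_1,h_2\}$ and uniformly in $\|\Delta\|\le1$,*
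$$
\widehat{\mathbb E}_h\psi(\theta_0+\Delta)=\widehat{\mathbb E}_h\psi(\theta_0)-G_h\Delta+O_p(h\|\Delta\|+\|\Delta\|^2).
$$
*Moreover, $\widehat{\mathbb E}_{h_1}\psi(\theta_0)=O_p(h_1^{N-2})$ and $\widehat{\mathbb E}_{h_2}\psi_2(\theta_0)=O_p(h_2^{N-1})$.*

**Theorem 1 (Attainable rates).** *Under Assumptions 1–3, uniformly over $\mathcal P$,*
$$
\hat\beta-\beta_0=O_p\{\rho_n(N-2)\},\qquad \hat\gamma-\gamma_0=O_p\{\rho_n(N-1)\}.
$$

## 4 Minimax Lower Bounds

The estimator uses only subjects whose values $W_1,\ldots,W_T$ are all close together. Other subjects also carry information. For example, $W_1+W_3=2W_2$ makes two nodes coincide and yields an exact moment condition. The next theorem shows that no use of such subjects, or of any other feature of the data, can improve the rates.

**Theorem 2 (Lower bound).** *Let Assumptions 1–4 hold and fix $\tau<1/2$. Let $\vartheta$ be any coordinate of $\theta$. Put $s=N-2$ if it belongs to $\beta$, and $s=N-1$ if it belongs to $\gamma$. There is $c>0$ such that, for all large $n$,*
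$$
\inf_{\hat\vartheta}\ \sup_{P\in\mathcal P}P\{|\hat\vartheta-\vartheta_0|\ge c\rho_n(s)\}\ge\tau,\tag{3}
$$
*where the infimum is over all estimators. The bound remains true if the other coordinates are known to equal those of $\theta^*$, and it is known that $P(Y_t=y\mid\mathcal F)=f^*_{Z_t}(y)$ for all $y\ge3$.*

Theorems 1 and 2 match without logarithmic factors. The last statement shows that the loss is not caused by heavy tails. With a Poisson reference model, the laws used in the proof have exactly Poisson probabilities from $3$ onward.

We next ask what the dispersion model contributes. In the just identified system of Ghosh et al. (2026), the equations for $\beta$ do not involve $\gamma$. Here, the dispersion model changes the attainable rate for $\beta$. Let $\mathcal P_{\rm mean}$ be defined like $\mathcal P$, but without the second equation in (1).

**Proposition 1 (Mean model alone).** *Under Assumptions 3 and 4, (3) holds over $\mathcal P_{\rm mean}$ for every coordinate of $\beta$, with $s=2^d-1$. If $T\ge3$, then $2^d-1<N-2$, so the rate of $\hat\beta$ in Theorem 1 is unattainable over $\mathcal P_{\rm mean}$.*

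## 5 Illustrations

Table 1 lists the first few cases. We do not claim that the bound in its last column is sharp.

**Table 1.** Rates given by Theorems 1 and 2 and Proposition 1.

| $T$ | $N$ | Minimax rate for $\gamma$ | Minimax rate for $\beta$ | Lower bound for $\beta$, mean model alone |
|---|---|---|---|---|
| 2 | 3 | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| 3 | 7 | $n^{-3/7}$ | $n^{-5/12}$ | $n^{-3/8}$ |
| 4 | 19 | $n^{-6/13}$ | $n^{-17/37}$ | $n^{-7/17}$ |
| 5 | 51 | $n^{-25/52}$ | $n^{-49/102}$ | $n^{-15/34}$ |

For $T=2$, the dispersion residual is a second difference:
$$
4r_2(\theta)=(Y_1)_2\,e^{-(Z_1-Z_2)^\top\beta-X_1^\top\gamma}-2Y_1Y_2+(Y_2)_2\,e^{(Z_1-Z_2)^\top\beta-X_2^\top\gamma}.
$$
At $(\beta,\gamma_0)$, its conditional mean is
$$
2\Lambda\big[\cosh\{b(W_1-W_2)-(Z_1-Z_2)^\top(\beta-\beta_0)\}-1\big].
$$
Both the unknown slope and an error in $\beta$ enter only at second order. This explains why $\gamma$ can be estimated faster than $\beta$.

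## 6 Conclusion and Future Directions

Under Assumptions 1–4, the root-$n$ theory for ZAM regression does not extend to short panels with a subject-specific slope. The loss is determined exactly by the central trinomial coefficient, and both exponents approach $1/2$ exponentially fast in $T$.

Our constants depend on $T$, and the estimator uses a vanishing fraction of the subjects, so its finite sample performance needs separate study. Other open problems include the rates with several subject-specific slopes, with subject effects in the dispersion, and with $T$ growing in $n$.

## Appendix A. Derivation of the Moment Equations

*Proof of Lemma 1.* Put $\omega=\mu^2/m$. Define $f_0(y)=f(y)/\omega$ for $y\ge1$, and $f_0(0)=\pi_0=\pi_0(f)\in(0,1)$. This pmf has mean $\mu/\omega$ and second factorial moment $m/\omega=(\mu/\omega)^2$, so its mean equals its variance.

If $\omega\le1$, take $\delta=\sqrt{1-\omega}$. Otherwise take $\delta=-\{(\omega-1)(1-\pi_0)/\pi_0\}^{1/2}$. This exceeds $-1$ because $\omega(1-\pi_0)=1-f(0)<1$. ∎

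*Proof of Lemma 2.* By (2),
$$
\mathbb E\{r_k(\theta_0)\mid\mathcal F\}=\Lambda\sum_j\lambda_{kj}e^{bx_j}.
$$
For $0\le i\le N-2$, the sum $\sum_jx_j^i/\Pi_j$ is the coefficient of $x^{N-1}$ in the Lagrange interpolant of $x^i$, so it is zero. Taylor expansion of $e^{bx}$ and $xe^{bx}$ through degree $N-2$ therefore gives
$$
\sum_j\lambda_{2j}e^{bx_j}=O(D^{N-1}),\qquad \sum_j\lambda_{2j}x_je^{bx_j}=O(D^{N-1}).
$$
Dividing the second relation by $D$ completes the proof. ∎

## Appendix B. Counting, Volume and Interpolation Bounds

Write $|k|=\sum_tk_t$ and $K_\ell=\{k\in\{0,1,2\}^T:|k|=\ell\}$. Then $K_T=\mathbf 1+J$.

**Lemma 5 (Counting).**

*(i) If $\ell\ne T$, then $K_\ell$ has at most $N-1$ points.*

*(ii) If $T\ge3$, then $N>\frac32\,3^{2d/3}+\frac12>2^d+1$.*

*(iii) Let $1\le r<d$. If an $r$-dimensional affine subspace of the hyperplane $\sum_tk_t=\ell$ contains $m$ points of $K_\ell$, then $m-1<r(N-2)/d$.*

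*Proof.* Let $a_T(i)=a_T(-i)$ be the coefficient of $x^i$ in $(x^{-1}+1+x)^T$. Then $K_\ell$ has $a_T(\ell-T)$ points and $N=a_T(0)$.

(i) We have $a_T(0)>a_T(1)>\cdots>a_T(T+1)=0$ for $T=2$. The identity
$$
a_{T+1}(i)-a_{T+1}(i+1)=a_T(|i-1|)-a_T(i+2)
$$
extends this to every $T\ge2$ by induction.

(ii) With $a=a_{T-1}$,
$$
3a_T(1)\ge3a(0)+3a(1)\ge2a(0)+4a(1)=2a_T(0).
$$
Hence $a_{T+1}(0)=a_T(0)+2a_T(1)\ge\frac73a_T(0)$. For $T=3$ we have $N=7$, and the first claimed inequality reduces to $81<(13/3)^3$. It persists for larger $T$ because $7/3>3^{2/3}$. The second follows from $3^{2/3}>2$.

(iii) Some projection onto $r$ coordinates is injective on the subspace, so $m\le3^r$, as in Odlyzko (1988). If $r<2d/3$, then (ii) and the monotonicity of $(3^x-1)/x$ give
$$
\frac{m-1}{r}\le\frac{3^{2d/3}-1}{2d/3}<\frac{N-2}{d}.
$$

Now let $r\ge2d/3$. Since $r<d$, some $\alpha^\top k$ is constant on the subspace, where the entries of $\alpha$ are not all equal. Say $\alpha_1\ne\alpha_2$. Then $(k_3,\ldots,k_T)$ determines $k$, and its sum lies between $\ell-4$ and $\ell$. With $a=a_{T-2}$, and using $a(0)\ge a(1)\ge a(2)$,
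$$
m\le a(0)+2a(1)+2a(2)\le\tfrac59\{3a(0)+4a(1)+2a(2)\}=\tfrac59N.
$$
As $N\ge7$, we obtain $m-1<\frac23(N-2)\le r(N-2)/d$. ∎

The next lemma is an elementary real counterpart of the formula for the log canonical threshold of a hyperplane arrangement (Mustață, 2006). Its strict inequalities rule out a logarithmic factor.

**Lemma 6 (Volume).** *Let $s\ge1$, and let $Q$ be a product of at most $s$ nonzero linear forms on $\mathbb R^d$. Suppose that, for $1\le r<d$, each $r$-dimensional space of forms contains fewer than $rs/d$ of the factors, counted with multiplicity. Then, within any fixed bounded set, $\{|Q|\le\varepsilon\}$ has volume at most $C\varepsilon^{d/s}$.*

*Proof.* List the factors together with the coordinate forms. Rescale so that all are at most $1$ in absolute value on the bounded set.

At a given point, choose $B_1,\ldots,B_d$ successively, taking $B_r$ to be a listed form of smallest absolute value outside the span of its predecessors. Put $t_r=|B_r|$, so that $t_1\le\cdots\le t_d\le1$. Apart from a null set, $t_1>0$. Let $m_r$ count the factors in the span of $B_1,\ldots,B_r$, with $m_0=0$, and put $u_r=t_r/t_{r+1}$. Then
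$$
|Q|\ge\prod_{r=1}^dt_r^{\,m_r-m_{r-1}}\ge t_d^{\,s}\prod_{r<d}u_r^{m_r}.
$$

There are finitely many ordered bases and sign patterns. For each, the volume element is a constant times $t_d^{d-1}\prod_{r<d}u_r^{r-1}\,dt_d\,du$. Integrating first over $t_d$ bounds its contribution by
$$
C\varepsilon^{d/s}\prod_{r<d}\int_0^1u^{\,r-1-dm_r/s}\,du.
$$
The integrals are finite because $m_r<rs/d$. ∎

**Lemma 7 (Interpolation).** *Fix $\eta>0$, and let $\nu$ be the uniform law on $[-\eta,\eta]^2$. Let $w\in[-1,1]^T$, and let $p_0,\ldots,p_{2T}$ be polynomials of degree less than $N$ with coefficients bounded by $R$. There is a function $\xi(a,b)$, depending continuously on $w$ and the coefficients, such that $|\xi|\le CR$ and*
$$
\int e^{\ell a+(k^\top w)b}\,\xi\,d\nu=p_\ell(k^\top w)\int e^{\ell a+(k^\top w)b}\,d\nu
\qquad(k\in K_\ell,\ 0\le\ell\le2T).
$$
*The constant depends only on $T$ and $\eta$.*

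*Proof.* Let $\nu_1$ be uniform on $[-\eta,\eta]$. Fix $\ell$, and list the nodes $k^\top w$, $k\in K_\ell$, as $s_1,\ldots,s_m\in[-2T,2T]$.

Let $E_i(b)$ be the divided difference of $x\mapsto e^{xb}$ at $s_1,\ldots,s_i$, with repeated nodes allowed. It is jointly continuous in $b$ and the nodes, and it is entire in $b$ with leading term $b^{i-1}/(i-1)!$. Thus $E_1,\ldots,E_m$ are linearly independent for every choice of nodes. By compactness, their Gram matrix in $L^2(\nu_1)$ has a uniformly bounded inverse.

The function $F(x)=p_\ell(x)\int e^{\ell a+xb}\,d\nu$ and its first $N$ derivatives are bounded by $CR$ on $[-2T,2T]$. The same bound therefore holds for its divided differences. Solving the Gram system gives a combination $\xi_\ell$ of the $E_i$ with
$$
|\xi_\ell|\le CR,\qquad\int\xi_\ell E_i\,d\nu_1=F[s_1,\ldots,s_i]\quad(1\le i\le m).
$$
Newton's interpolation formula then gives $\int\xi_\ell(b)e^{s_ib}\,d\nu_1=F(s_i)$.

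Finally, choose fixed bounded functions $\zeta_\ell$ with $\int\zeta_\ell(a)e^{\ell'a}\,d\nu_1=1\{\ell=\ell'\}$ for $0\le\ell,\ell'\le2T$. These exist because the exponentials are linearly independent. Take $\xi(a,b)=\sum_\ell\zeta_\ell(a)\xi_\ell(b)$. ∎

## Appendix C. Proofs of the Main Theoretical Results

### C.1 Proof of the Jacobian Lemma

The set $J$ is symmetric and contains $0$, so $N$ is odd and $\Pi_{-j}=\Pi_j$. Since $v_{1j}$ is odd in $j$, we have $\sum_j\lambda_{2j}v_{1j}=0$. This proves the triangular form.

We next show that the rational functions
$$
S_1(w)=\sum_j\frac{x_j}{\Pi_j}\,j,\qquad S_2(w)=\sum_j\frac{\|j\|^2}{\Pi_j}
$$
are not identically zero, by exhibiting a pole of each. Given a nonzero vector $\alpha$, choose $w^\circ$ orthogonal to $\alpha$ such that $(j-l)^\top w^\circ\ne0$ whenever $j,l\in J$ and $j-l\notin\mathbb R\alpha$. Consider $w=w^\circ+\varepsilon\alpha/\|\alpha\|^2$ as $\varepsilon\to0$. The order to which $\Pi_j$ vanishes is the number of other points of $J$ on the line $j+\mathbb R\alpha$.

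*The function $S_2$.* Take $\alpha\in J$ with at most one zero entry. Points of $J$ on a line parallel to $\alpha$ differ by integer multiples of $\alpha$, so there are at most three. If there are three, the middle one vanishes on the support of $\alpha$. Its entries sum to zero, so it equals $0$. Hence only $j\in\{0,\pm\alpha\}$ can give double poles. Since $\Pi_{\pm\alpha}=\{C_0+o(1)\}\varepsilon^2$ with $C_0\ne0$,
$$
\varepsilon^2S_2\to2\|\alpha\|^2/C_0\ne0.
$$

*The function $S_1$.* For $T=2$, directly, $S_1=(1,-1)^\top/(w_1-w_2)$. For $T\ge3$, let $\alpha$ begin with $(1,-1)$ if $T$ is even and with $(1,1,-2)$ if $T$ is odd. Fill the remaining entries with pairs $(2,-2)$.

The only nonzero multiples of $\alpha$ in $J-J$ are $\pm\alpha$. If $j-l=\alpha$, the midpoint of $j$ and $l$ must be $\pm m$, where $m=(\frac12,-\frac12,0,\ldots,0)^\top$. So exactly four terms can be singular, those with $j=\pm m\pm\alpha/2$. We have $m^\top w^\circ\ne0$, and $\Pi_{m\pm\alpha/2}=\pm\{C_1+o(1)\}\varepsilon$ with $C_1\neq0$. The summand of $S_1$ is even in $j$, so
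$$
\varepsilon S_1\to2(m^\top w^\circ)\,\alpha/C_1\ne0.
$$

*The diagonal blocks.* Write $g_1=\sum_tA_tZ_t$ and $g_2=\sum_tB_tX_t$, where
$$
A=\sum_j\lambda_{1j}\,j,\qquad B_t=\sum_{j:\,j_t=1}\lambda_{2j}.
$$
Then $A$ is a positive multiple of $S_1$, and $\bar B=\sum_tB_t$ is a positive multiple of $S_2$. Both are therefore nonzero almost everywhere. They depend only on the differences $W_t-W_1$, and they are unchanged when these differences are multiplied by a positive constant. Restricting to $|W_1|\le1/2$ and rescaling the differences by $h$, Assumption 3 gives
$$
\mathbb E_h\|A\|^2\ge c,\qquad \mathbb E_h\bar B^2\ge c\qquad(0<h\le1/2).
$$

For $u\in\mathbb R^q$, Assumption 3 gives $\mathbb E\{(g_1^\top u)^2\mid W\}\ge\kappa\|A\|^2\|u\|^2$. For $u=(u_0,u_1^\top)^\top\in\mathbb R^{q+1}$, put $R=\mathbb E\{(g_2^\top u)^2\mid W\}$. Then
$$
R\ge\kappa\|B\|^2\|u_1\|^2,\qquad |u_0\bar B|\le R^{1/2}+C\|B\|\|u_1\|,
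$$
so $R\ge c\bar B^2\|u\|^2$. Since $\Lambda\ge c$, both diagonal blocks dominate $cI$. All entries of $G_h$ are bounded, so its inverse is bounded too. ∎

### C.2 Proof of the Linearization Lemma

We have $P(D\le h)\le Ch^d$. Hence, whenever $\mathbb E(U^2\mid\mathcal F)\le C$, Chebyshev's inequality gives
$$
\widehat{\mathbb E}_hU=\mathbb E_hU+O_p\{(nh^d)^{-1/2}\}.\tag{4}
$$
The error is $O_p(h_1^{N-2})$ at $h_1$ and $O_p(h_2^{N-1})$ at $h_2$. In both cases it is $O_p(h)$.

Conditional independence gives $\mathbb E(M_j^2\mid\mathcal F)\le\max(1,L)^T$, so (4) applies to $\psi(\theta_0)$ and its derivative. The last two assertions of the lemma now follow from Lemma 2.

By (2) and $e^{bx_j}=1+O(D)$, the sample derivative at $\theta_0$ is $-G_h+O_p(h)$. On $\|\theta-\theta_0\|\le1$, the second derivatives are bounded by $C\,\widehat{\mathbb E}_h\sum_jM_j=O_p(1)$. Taylor's theorem gives the expansion. ∎

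### C.3 Proof of the Attainable Rates Theorem

*Starting values.* Put $\bar v=\sum_jp_j(\theta_0)v_j$. The gradient of $\ell_n$ at $\theta_0$ is $\widehat{\mathbb E}_{h_1}\sum_jM_j(v_j-\bar v)$. By (2), the conditional mean of the summand is
$$
\Lambda\sum_j(e^{bx_j}-1)e^{v_j^\top\theta_0}(v_j-\bar v)=O(D).
$$
By (4), the gradient is therefore $O_p(h_1)$.

The negative Hessian is the $\widehat{\mathbb E}_{h_1}$ average of $\sum_jM_j$ times the covariance matrix of $v_j$ under the weights $p_j(\theta)$. These weights are bounded below on $\Theta$, and $v_0=0$. Hence, throughout $\Theta$,
$$
-\nabla^2\ell_n\succeq c\,\widehat{\mathbb E}_{h_1}\Big(M_0\sum_jv_jv_j^\top\Big)
=c\,\mathbb E_{h_1}\Big(\Lambda\sum_jv_jv_j^\top\Big)+o_p(1).
$$
By Lemma 3 and the Cauchy–Schwarz inequality,
$$
c\|u\|^2\le\|G_{h_1}u\|^2\le C\,\mathbb E_{h_1}\sum_j(v_j^\top u)^2.
$$
So, with probability tending to one, $\ell_n$ is strongly concave on $\Theta$ with a fixed modulus. It follows that $\tilde\theta-\theta_0=O_p(h_1)$. With probability tending to one, both search regions then contain the true value and lie within $2h_1^{1/2}$ of it.

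*Step 1.* Let $\theta_0+\Delta$ be the minimizer. Its criterion value is at most that of $\theta_0$, so Lemmas 3 and 4 give
$$
\{c-o_p(1)\}\|\Delta\|\le2\|\widehat{\mathbb E}_{h_1}\psi(\theta_0)\|=O_p(h_1^{N-2}).
$$
Since $h_1^{N-2}=\rho_n(N-2)$, this proves the first claim.

*Step 2.* Because $h_1\le h_2$ and $2(N-2)\ge N-1$,
$$
h_2\|\hat\beta-\beta_0\|+\|\hat\beta-\beta_0\|^2=O_p(h_2^{N-1}).
$$
The lower left block of $G_{h_2}$ is zero. Lemma 4 therefore gives, uniformly over the search region,
$$
\widehat{\mathbb E}_{h_2}\psi_2(\hat\beta,\gamma)=-G_{h_2,22}(\gamma-\gamma_0)+o_p(1)\|\gamma-\gamma_0\|+O_p(h_2^{N-1}).
$$
Comparing the criterion at $\hat\gamma$ and at $\gamma_0$ yields $\hat\gamma-\gamma_0=O_p(h_2^{N-1})=O_p\{\rho_n(N-1)\}$. ∎

### C.4 Proof of the Lower Bound Theorem

Let $u$ be the unit vector for the coordinate $\vartheta$. We construct laws $P_0$ and $P_\varepsilon$ with parameters $\theta^*$ and $\theta^*+\varepsilon u$. They will give exactly the same law of $Y$ given $(W,Z)$, except on a set of covariates of probability $O(\varepsilon^{d/s})$.

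*The conditional pmfs.* Define two sequences on $\{0,1,2,\ldots\}$:
$$
\chi_1=(-1,1,0,0,\ldots),\qquad \chi_2=(\tfrac12,-1,\tfrac12,0,\ldots).
$$
Each has total mass zero. Their first two factorial moments are $(1,0)$ and $(0,1)$, respectively.

Let $\mu_t$ and $m_t=(1+\phi_t)\mu_t^2$ be given by (1). Let $\mu_t^*$ and $m_t^*$ be their values at $a=b=0$ and $\theta=\theta^*$. Given $\mathcal F$, draw the $Y_t$ independently from
$$
f_t=f^*_{Z_t}+(\mu_t-\mu_t^*)\chi_1+(m_t-m_t^*)\chi_2.\tag{5}
$$
Fix a sufficiently small $\eta\in(0,H]$, and let $|a|,|b|,\|\theta-\theta^*\|\le\eta$. By Assumption 4 and continuity, $\theta\in\Theta$ and $f_t$ is a pmf with fourth moment at most $L$. Also, $f_t(0)$, $f_t(1)$, $f_t(2)$ and $\pi_0(f_t)$ are bounded away from zero. The pmf has the moments required by (1), and it is zero-altered by Lemma 1. It agrees with $f^*_{Z_t}$ from $3$ onward.

*The matching equations.* Under $P_0$, let $(a,b)$ have the uniform law $\nu$ on $[-\eta,\eta]^2$, independently of the covariates. Under $P_\varepsilon$, give $(a,b)$ the conditional law $(1+\xi)\nu$, where $\xi$ depends on $(W,Z)$ and is chosen below.

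Expression (5) is affine in $(\mu_t,m_t)$. Hence the law of $Y$ given $(W,Z)$ is determined by the conditional expectations of the $3^T$ products
$$
\prod_{t:\,k_t=1}\mu_t\prod_{t:\,k_t=2}m_t=\exp\{|k|a+(k^\top W)b+V_k^\top\theta\},\qquad k\in\{0,1,2\}^T.
$$
Here $V_k$ stacks $\sum_tk_tZ_t$ and $\sum_{t:\,k_t=2}X_t$. The two conditional laws therefore agree if, for all $k$,
$$
\int e^{|k|a+(k^\top W)b}\,\xi\,d\nu=(e^{-\varepsilon V_k^\top u}-1)\int e^{|k|a+(k^\top W)b}\,d\nu.\tag{6}
$$
The equation for $k=0$ says that $\int\xi\,d\nu=0$.

Let $p_\ell$ be the Lagrange polynomial taking the values $e^{-\varepsilon V_k^\top u}-1$ at the almost surely distinct nodes $k^\top W$, $k\in K_\ell$. Lemma 7 solves (6), with $|\xi|$ at most a constant times the largest absolute coefficient of the $p_\ell$. Lagrange's formula bounds the coefficients of $p_\ell$ by
$$
C\varepsilon\sum_{k\in K_\ell}\frac1{|R_k|},\qquad R_k=\prod_{l\in K_\ell\setminus\{k\}}(k-l)^\top W.\tag{7}
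$$
Empty products equal $1$.

*A coordinate of $\gamma$.* Let $\mathcal Q$ consist of all the $R_k$. By Lemma 5(i), each has at most $s=N-1$ factors.

*A coordinate of $\beta$.* Here (7) can be improved at the central level $\ell=T$. For $j\in J\setminus\{0\}$, put $Q_j=\Pi_j/x_j$. This is a product of $N-2$ bounded linear factors, one of which is $x_j-x_{-j}=2x_j$. Therefore $|Q_j|\le C|x_j|$, and so $1/|\Pi_j|\le C/Q_j^2$.

Since $u$ is a direction in $\beta$, we can write $V_{\mathbf 1+j}^\top u=\bar y+y_j$, where both terms are bounded and $y_{-j}=-y_j$. After a bounded shift the nodes are the $x_j$, and the values to be interpolated are
$$
(e^{-\varepsilon\bar y}-1)+e^{-\varepsilon\bar y}\{\cosh(\varepsilon y_j)-1\}-e^{-\varepsilon\bar y}\sinh(\varepsilon y_j).
$$
The first term is a constant of size $O(\varepsilon)$. The second is $O(\varepsilon^2)$ and vanishes at $j=0$, so it contributes coefficients of size at most $C\varepsilon^2\sum_{j\ne0}Q_j^{-2}$. The third is $O(\varepsilon)$ and odd in $j$. The Lagrange basis polynomials $\mathcal L_j$ satisfy
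$$
\mathcal L_j(x)-\mathcal L_{-j}(x)=\frac2{Q_j}\prod_{l\ne\pm j}(x-x_l),
$$
so the third term contributes at most $C\varepsilon\sum_{j\ne0}1/|Q_j|$.

Let $\mathcal Q$ consist of the $Q_j$ and the $R_k$ with $|k|\ne T$. By Lemma 5(i), each has at most $s=N-2$ factors.

*The exceptional set.* In either case, put $\sigma(W)=\min_{Q\in\mathcal Q}|Q|$. Then $\sigma\le1$, because $R_0=1$. We have shown that (6) has a measurable solution with
$$
|\xi|\le C(\varepsilon/\sigma+\varepsilon^2/\sigma^2).
$$
Choose a constant $C_2$ so large that $|\xi|\le1/2$ whenever $\sigma>C_2\varepsilon$. Use this solution on that event, and set $\xi=0$ elsewhere. Then $P_0,P_\varepsilon\in\mathcal P$ for $0<\varepsilon\le\eta$.

The factors of each $Q\in\mathcal Q$ have the form $(k-l)^\top W$, where $k$ is fixed and the $l$ are distinct other points of the same set $K_\ell$. They are linear forms in the $d$ differences $W_t-W_1$, which are bounded and have a bounded joint density.

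Suppose an $r$-dimensional space of forms, with $1\le r<d$, contains $m$ of these factors. Then $k$ and the corresponding $l$ are $m+1$ points in an $r$-dimensional affine subspace of the hyperplane containing $K_\ell$. Lemma 5(iii) gives $m<r(N-2)/d\le rs/d$. Lemma 6 now yields
$$
P\{\sigma(W)\le C_2\varepsilon\}\le C\varepsilon^{d/s}.\tag{8}
$$

*The testing bound.* Outside the event in (8), the two conditional laws of $Y$ coincide. On that event, the effects have the same law under both models. By (5), the ratio of the two pmfs of $Y$ given $\mathcal F$ is $1+O(\varepsilon)$, uniformly on their common support. The same holds after integrating out the effects.

The chi-squared divergence between the observable laws of one subject is therefore at most $C\varepsilon^{2+d/s}$. For $n$ subjects, the total variation distance is at most
$$
\tfrac12\{\exp(Cn\varepsilon^{2+d/s})-1\}^{1/2}.
$$
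Take $\varepsilon=2c\rho_n(s)$, so that $n\varepsilon^{2+d/s}=(2c)^{2+d/s}$. For small $c$, the distance is at most $1-2\tau$.

No estimate can be within less than $\varepsilon/2$ of both parameter values. The two probabilities of an error of at least $\varepsilon/2$ thus sum to at least $2\tau$, which proves (3). Both laws satisfy the additional restrictions in the theorem. ∎

### C.5 Proof of the Mean Model Proposition

Repeat the construction of Section C.4 with the $\chi_2$ term omitted from (5). For small $\eta$, Lemma 1 again shows that the pmfs are zero-altered, so the resulting laws belong to $\mathcal P_{\rm mean}$.

Now (6) is needed only for $k\in\{0,1\}^T$. Interpolate only at those nodes, and let $\mathcal Q$ consist of the corresponding products in (7).

By coordinate projection, an $r$-dimensional affine subspace contains at most $2^r$ points of $\{0,1\}^T$. Each product thus has at most $s=2^d-1$ factors. For $1\le r<d$, an $r$-dimensional space of forms contains at most $2^r-1<rs/d$ of them. Lemma 6 gives (8) with this $s$, and the testing bound is unchanged.

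Finally, $2^d-1<N-2$ for $T\ge3$ by Lemma 5(ii). ∎
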